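\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\dk}{\delta_{\bbD_k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Projection Regret in Linear Bandits\\ from a One-Step Identity}
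\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear bandit with projection rewards, the decision maker observes a noisy linear function of the chosen arm but is credited only for the part of the arm that lies in a given subspace. Kang and Tay showed that their $\epsilon_t$-greedy strategy has regret $O(|\bbD|\log n)$ after $n$ time steps when the arm set $\bbD$ is finite, and $O(n^{2/3}(\log n)^{1/2})$ when it is compact. In this paper, we give a short, self-contained proof of both bounds for the same strategy and the same hyperparameters. The proof uses neither a confidence ellipsoid nor a concentration inequality for the number of explorations. It rests on an identity that writes each increment of the weighted squared estimation error as a convex combination of two scalars. Exponentiating this identity gives the finite-arm bound, with $|\bbD|$ replaced by the dimension of the span of the arms. Taking its expectation gives the compact-set bound, for which noise of finite variance is enough.
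\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{inear} stochastic bandits describe sequential decisions in which the arms are vectors and the mean return of an arm is its inner product with an unknown parameter \cite{dani,rusmevichientong,abbasi}. Sometimes only a part of this return is of interest. A recommender, for instance, may wish to disregard the clicks that are due to protected attributes. Kang and Tay \cite{kang} model this by a target subspace: the reward comes from the projection of the arm onto the subspace, while the observation comes from the whole arm.

Their strategy, GENTRY, is an $\epsilon_t$-greedy rule \cite{auer} built on a ridge estimate. The main result of \cite{kang} is the pair of regret bounds in Theorems~1 and~2 of that paper. The difficulty in proving them is that the estimate uses every observation, including those from the greedy steps. The design matrix therefore depends on the past noise, and fixed-design calculations do not apply. In this paper, we handle this dependence by following the estimation error one time step at a time.

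\subsection{Related Work}

We discuss in turn the existing regret analyses for this model and the work from which our tools come.

The proof in \cite{kang} imports two results. One is the confidence ellipsoid of \cite{abbasi}, which is obtained from a multivariate mixture of supermartingales and a stopping time argument. The other is the Bernstein bound on exploration counts from \cite{auer}. They are joined through tail and inverse moment estimates for the least eigenvalue of the design matrix. The model is also an instance of globally observable linear partial monitoring, for which \cite{kirschner} obtains regret of order $n^{2/3}$, up to logarithms, with a different strategy. The work \cite{parulekar} treats a protected subspace that is unknown. Both rely on the ellipsoid of \cite{abbasi}. One can avoid the dependence between design and noise by estimating from the exploration steps alone, as in the phased policy of \cite{rusmevichientong}, but this changes the strategy. We are not aware of another proof of the two bounds for GENTRY.

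The recursion for the least squares error that we use, and the determinant bound that accompanies it, go back to Lai and Wei \cite{laiwei}. In \cite{dani}, the recursion is combined with Freedman's inequality to build confidence ellipsoids. The link between this error and online regression is studied further in \cite{chen}, which also bounds an exponential moment in dimension one. Our passage from cumulative squared prediction error to $n^{2/3}$ regret follows the analysis of $\epsilon$-greedy with a regression oracle given by Foster and Rakhlin \cite{foster}.

\subsection{Our Contributions}

We derive both bounds from the recursion and the inequalities of H\"older, Markov and Cauchy--Schwarz. No result from the papers above is assumed.

For finitely many arms, we note that the increment in the recursion is a convex combination, so that H\"older's inequality separates its exponential moment into two scalar ones. We then place the error and the number of plays of an arm in the same exponent, with opposite signs. A single use of Markov's inequality now bounds the probability that the greedy arm is suboptimal. It replaces the ellipsoid, the Bernstein bound, the eigenvalue tail estimate and the sum over all arms.

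For infinitely many arms, we keep the negative term of the recursion and telescope. No tail probability is estimated and no plays are counted.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:strategy} describes the strategy and contains the proofs, and Section~\ref{sec:conclusion} concludes.

\emph{Notations:} We write $\ip{\bx}{\by}=\bx\T\by$, $\|\bx\|_2$ for the Euclidean norm, and $\|\bx\|_\bA^2=\bx\T\bA\bx$ for positive definite $\bA$. The identity matrix is $\bI$, the orthogonal projection onto $\bbU$ is $P_\bbU$, and logarithms are natural.

\section{System Model}\label{sec:model}

The model is that of \cite{kang}. A compact arm set $\bbD\subseteq\Real^d$ and a subspace $\bbU\subseteq\Real^d$ are known, and $\btheta\in\Real^d$ is not. Playing $X_t\in\bbD$ at time step $t$ reveals
\begin{align*}
r_t=\ip{X_t}{\btheta}+\eta_t.
\end{align*}
Let $\calF_t$ be the history up to and including step $t$. The noise variables are identically distributed, and $\eta_t$ is independent of $(\calF_{t-1},X_t)$.

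The \emph{projection reward} of an arm $\bx$ is $\ip{P_\bbU\bx}{P_\bbU\btheta}=\ip{P_\bbU\bx}{\btheta}$. Let $X_\bbU^*$ maximize it over $\bbD$. The gap of $\bx$ and the \emph{cumulative projection regret} are
\begin{align*}
\Delta_\bx=\ip{P_\bbU(X_\bbU^*-\bx)}{\btheta},\qquad
R_\bbU(n)=\sum_{t=1}^n\E[\Delta_{X_t}].
\end{align*}

\begin{Assumption}\label{as:span}
The subspace $\bbU$ lies in $\spn(\bbD)$, and a basis $\bbD_k\subseteq\bbD$ of $\spn(\bbD)$, of size $k\ge1$, is given.
\end{Assumption}

\begin{Assumption}\label{as:noise}
For some constants $S,Z>0$ and $\vartheta\ge0$, we have $\|\btheta\|_2\le S$, $\|\bx\|_2\le Z$ on $\bbD$, and $\E[e^{\xi\eta_t}]\le e^{\xi^2\vartheta^2/2}$ for every real $\xi$.
\end{Assumption}

Expanding the last inequality at $\xi=0$ shows that $\E[\eta_t]=0$ and $\E[\eta_t^2]\le\vartheta^2$. As in \cite{kang}, we let $\dk>0$ be the least eigenvalue of $\sum_{\bb\in\bbD_k}\bb\bb\T$ on $\spn(\bbD)$, so that
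\begin{align}\label{eq:delta}
\sum_{\bb\in\bbD_k}\ip{\bb}{\by}^2\ge\dk\|\by\|_2^2
\quad\text{for }\by\in\spn(\bbD).
\end{align}

\section{Strategy and Regret Analysis}\label{sec:strategy}

\subsection{Greedy Projection Strategy}

Fix $\alpha,\lambda>0$. GENTRY maintains the ridge estimate
\begin{align*}
\hat\btheta_t=\bV_t^{-1}\sum_{i=1}^t r_iX_i,\qquad
\bV_t=\lambda\bI+\sum_{i=1}^tX_iX_i\T.
\end{align*}
At step $t$ it plays a uniformly random arm of $\bbD_k$ with probability $\epsilon_t$. Otherwise it plays the greedy arm
\begin{align*}
G_t\in\argmax_{\bx\in\bbD}\ip{P_\bbU\bx}{\hat\btheta_{t-1}},
\end{align*}
with ties broken by any measurable rule. The schedules for the finite- and infinite-arm cases are
\begin{align*}
\epsilon_t^f=\min\{1,\alpha k/t\},\qquad
\epsilon_t^i=\min\{1,\alpha k/t^{1/3}\}.
\end{align*}

Since $\bV_t$ maps $\spn(\bbD)$ onto itself, the estimate is computed within that space. Projecting $\btheta$ onto it changes neither the returns nor, by Assumption~\ref{as:span}, the gaps. From now on we therefore work in $\spn(\bbD)$, identified with $\Real^k$.

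Let $\bw_t=\hat\btheta_t-\btheta$. The definition of $G_t$ gives the usual comparison
\begin{align}\label{eq:greedy}
\Delta_{G_t}\le\ip{P_\bbU(G_t-X_\bbU^*)}{\bw_{t-1}}\le2Z\|\bw_{t-1}\|_2,
\end{align}
and, as no gap exceeds $2ZS$,
\begin{align}\label{eq:split}
R_\bbU(n)\le2ZS\sum_{t=1}^n\epsilon_t+\sum_{t=1}^n(1-\epsilon_t)\E[\Delta_{G_t}].
\end{align}

\subsection{Regret Analysis}

We track the weighted squared error, the prediction error and the leverage, defined respectively by
\begin{align*}
Q_t=\|\bw_t\|_{\bV_t}^2,\quad
u_t=\ip{X_t}{\bw_{t-1}},\quad
h_t=\|X_t\|_{\bV_t^{-1}}^2.
\end{align*}
Note that $Q_0\le\lambda S^2$. The following classical facts \cite{laiwei} are deterministic.

\begin{Lemma}\label{lem:identity}
For every $t\ge1$,
\begin{align}\label{eq:identity}
Q_t-Q_{t-1}=h_t\,\eta_t^2+(1-h_t)(2u_t\eta_t-u_t^2).
\end{align}
Moreover,
\begin{align}\label{eq:leverage}
\frac{\lambda}{\lambda+Z^2}\le1-h_t\le1,\quad
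\sum_{i=1}^th_i\le k\log\Big(1+\frac{tZ^2}{\lambda}\Big).
\end{align}
\end{Lemma}

\begin{IEEEproof}
From $\bV_t\bw_t=\sum_{i\le t}\eta_iX_i-\lambda\btheta$ we get $\bw_t=\bw_{t-1}+(\eta_t-u_t)\bV_t^{-1}X_t$. Taking the squared $\bV_t$-norm,
\begin{align*}
Q_t=(Q_{t-1}+u_t^2)+2u_t(\eta_t-u_t)+h_t(\eta_t-u_t)^2,
\end{align*}
which is \eqref{eq:identity}. The rank-one formula $\det(\bA\pm\bx\bx\T)=(1\pm\|\bx\|_{\bA^{-1}}^2)\det\bA$ gives
\begin{align*}
1-h_t=\frac{\det\bV_{t-1}}{\det\bV_t}
=\frac{1}{1+\|X_t\|_{\bV_{t-1}^{-1}}^2}\ge\frac{\lambda}{\lambda+Z^2}.
\end{align*}
As $h_i\le-\log(1-h_i)$, the sum in \eqref{eq:leverage} is at most $\log\det(\bV_t/\lambda)$, and each of the $k$ eigenvalues of $\bV_t/\lambda$ is at most $1+tZ^2/\lambda$.
\end{IEEEproof}

\subsubsection{Finitely Many Arms}
Let $\Delta$ be the smallest positive gap. (If there is none, the regret is zero.)

\begin{Theorem}\label{thm:finite}
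Let $\bbD$ be finite, let Assumptions~\ref{as:span} and~\ref{as:noise} hold, and let
\begin{align}\label{eq:alpha}
\alpha\ge\max\left\{\frac{24kZ^2\vartheta^2}{\Delta^2\dk},\,10\right\}.
\end{align}
Then GENTRY with $\epsilon_t=\epsilon_t^f$ satisfies, for all $n\ge1$,
\begin{align*}
R_\bbU(n)\le2ZS\alpha k\log n+C,
\end{align*}
where $C$ depends only on $k,\alpha,\lambda,S,Z,\Delta$ and $\dk$.
\end{Theorem}

The hypothesis of \cite[Theorem~1]{kang} is \eqref{eq:alpha} with strict inequality and with $d$ in place of $k$. Since $k\le d$ and $k\le|\bbD|$, Theorem~\ref{thm:finite} contains the $O(|\bbD|\log n)$ bound stated there.

\begin{IEEEproof}
Put $\gamma=8Z^2/(\alpha\Delta^2\dk)$, so that $2\gamma\vartheta^2\le2/(3k)$ by \eqref{eq:alpha}. We need two standard scalar estimates (cf.\ \cite[Ch.~2]{wainwright}). For real $u$ and an independent standard normal variable $g$,
\begin{align*}
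\E[e^{\gamma(2u\eta_t-u^2)}]&\le e^{(2\gamma\vartheta^2-1)\gamma u^2}\le1,\\
\E[e^{\gamma\eta_t^2}]&=\E[e^{\sqrt{2\gamma}\,g\eta_t}]
\le\E[e^{\gamma\vartheta^2g^2}]\\
&=(1-2\gamma\vartheta^2)^{-1/2}\le e^{0.55/k}.
\end{align*}
The last step uses $(1-\frac{2}{3k})^k\ge\frac13$ and $\log3<1.1$. Given $\calF_{t-1}$ and $X_t$, both $u_t$ and $h_t$ are fixed. Hence \eqref{eq:identity} and H\"older's inequality with weights $h_t$ and $1-h_t$ yield
\begin{align}\label{eq:holder}
\E\big[e^{\gamma(Q_t-Q_{t-1})}\mid\calF_{t-1},X_t\big]\le e^{0.55h_t/k}.
\end{align}

For $\bb\in\bbD_k$, let $N_t(\bb)$ count the plays of $\bb$ in steps $1,\ldots,t$, and define
\begin{align*}
M_t(\bb)=\exp\Big(\gamma Q_t-\frac{2}{\alpha}N_t(\bb)-\frac{0.55}{k}\sum_{i=1}^th_i\Big).
\end{align*}
Given $\calF_{t-1}$, the arm $\bb$ is played with probability at least $\epsilon_t/k\ge\alpha/(\alpha k+t-1)$. Also, $1-e^{-2/\alpha}\ge2/\alpha-2/\alpha^2\ge1.8/\alpha$ because $\alpha\ge10$. Applying \eqref{eq:holder} and then averaging over $X_t$, we obtain
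\begin{align*}
\frac{\E[M_t(\bb)\mid\calF_{t-1}]}{M_{t-1}(\bb)}
&\le1-(1-e^{-2/\alpha})\frac{\epsilon_t}{k}\\
&\le\exp\Big(-\frac{1.8}{\alpha k+t-1}\Big).
\end{align*}
Since $\sum_{i=1}^t(\alpha k+i-1)^{-1}\ge\log(1+\frac{t}{\alpha k})$, iteration gives
\begin{align}\label{eq:decay}
\E[M_t(\bb)]\le e^{\gamma\lambda S^2}\Big(1+\frac{t}{\alpha k}\Big)^{-1.8},\quad t\ge0.
\end{align}

Now suppose that $G_{t+1}$ is suboptimal. Then $\|\bw_t\|_2\ge\Delta/(2Z)$ by \eqref{eq:greedy}. For the arm $\bb\in\bbD_k$ with the smallest $N_t(\bb)$, \eqref{eq:delta} and the choice of $\gamma$ give
\begin{align*}
\gamma Q_t\ge\gamma N_t(\bb)\sum_{\bx\in\bbD_k}\ip{\bx}{\bw_t}^2\ge\frac{2}{\alpha}N_t(\bb),
\end{align*}
so $M_t(\bb)\ge(1+tZ^2/\lambda)^{-0.55}$ by \eqref{eq:leverage}. Markov's inequality for $\sum_{\bb\in\bbD_k}M_t(\bb)$ and \eqref{eq:decay} therefore show that
\begin{align*}
\Prob(\Delta_{G_{t+1}}>0)\le
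ke^{\gamma\lambda S^2}\,\frac{(1+tZ^2/\lambda)^{0.55}}{(1+t/(\alpha k))^{1.8}}.
\end{align*}
The right-hand side is $O(t^{-5/4})$, so the second sum in \eqref{eq:split} is bounded uniformly in $n$. The theorem follows from $\sum_{t\le n}\epsilon_t\le\alpha k(1+\log n)$.
\end{IEEEproof}

\subsubsection{Infinitely Many Arms}
Write
\begin{align*}
B_n=\Big(1+\frac{Z^2}{\lambda}\Big)
\Big(\lambda S^2+k\vartheta^2\log\Big(1+\frac{nZ^2}{\lambda}\Big)\Big).
\end{align*}

\begin{Theorem}\label{thm:infinite}
Let $\bbD$ be compact and let Assumptions~\ref{as:span} and~\ref{as:noise} hold. For all $\alpha,\lambda>0$ and $n\ge1$, GENTRY with $\epsilon_t=\epsilon_t^i$ satisfies
\begin{align*}
R_\bbU(n)\le\bigg(3ZS\alpha k+2Z\sqrt{\frac{B_n}{\alpha\dk}}\bigg)n^{2/3}.
\end{align*}
This remains true if the sub-Gaussian condition is weakened to $\E[\eta_t]=0$ and $\E[\eta_t^2]\le\vartheta^2$.
\end{Theorem}

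As $B_n=O(k\log n)$ and $k\le d$, the regret is $O(\max\{k,\sqrt d\}\,n^{2/3}(\log n)^{1/2})$, which is \cite[Theorem~2]{kang}.

\begin{IEEEproof}
All terms of \eqref{eq:identity} are integrable because $\|\bw_t\|_2\le S+(Z/\lambda)\sum_{i\le t}|\eta_i|$. Since $\eta_t$ is independent of $(u_t,h_t)$, taking expectations gives
\begin{align*}
\E[(1-h_t)u_t^2]\le\E[Q_{t-1}]-\E[Q_t]+\vartheta^2\E[h_t].
\end{align*}
Summing over $t$ and using $Q_n\ge0$ and \eqref{eq:leverage}, we get $\sum_{t\le n}\E[u_t^2]\le B_n$. On the other hand, each arm of $\bbD_k$ is played with conditional probability at least $\epsilon_t/k$, so \eqref{eq:delta} gives $\E[u_t^2\mid\calF_{t-1}]\ge(\epsilon_t/k)\dk\|\bw_{t-1}\|_2^2$. Thus, for any schedule,
\begin{align}\label{eq:budget}
\sum_{t=1}^n\epsilon_t\,\E\big[\|\bw_{t-1}\|_2^2\big]\le\frac{kB_n}{\dk}.
\end{align}
For $\epsilon_t=\epsilon_t^i$ and $t\le n$, we have $1-\epsilon_t\le\epsilon_tn^{1/3}/(\alpha k)$, since either the left side is $0$ or the right side is at least $1$. By the Cauchy--Schwarz inequality, \eqref{eq:greedy} and \eqref{eq:budget},
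\begin{align*}
\Big(\sum_{t=1}^n(1-\epsilon_t)\E[\Delta_{G_t}]\Big)^2
&\le n\sum_{t=1}^n(1-\epsilon_t)\E[\Delta_{G_t}^2]\\
&\le\frac{4Z^2n^{4/3}B_n}{\alpha\dk}.
\end{align*}
Inserting this and $\sum_{t\le n}\epsilon_t\le\frac32\alpha kn^{2/3}$ into \eqref{eq:split} proves the theorem.
\end{IEEEproof}

\subsection{A Remark on Smooth Arm Sets}

Besides its main result, \cite{kang} states in its Theorem~3 a rate $O(d\sqrt n)$ for the schedule $\epsilon_t=\min\{1,\alpha k/\sqrt t\}$. It assumes that $P_\bbU\btheta\ne0$ and, following \cite{rusmevichientong}, that the projected best arm is a $J$-Lipschitz function of the normalized projected parameter. We do not reprove this supplementary statement: our argument reaches it only up to a factor $\log n$.

Indeed, if $P_\bbU\hat\btheta_{t-1}\ne0$, the normalizations of $P_\bbU\hat\btheta_{t-1}$ and $P_\bbU\btheta$ differ by at most $2\|\bw_{t-1}\|_2/\|P_\bbU\btheta\|_2$. If $P_\bbU\hat\btheta_{t-1}=0$, then $\|\bw_{t-1}\|_2\ge\|P_\bbU\btheta\|_2$. In both cases \eqref{eq:greedy} gives
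\begin{align*}
\Delta_{G_t}\le\frac{2\max\{J,Z\}}{\|P_\bbU\btheta\|_2}\|\bw_{t-1}\|_2^2.
\end{align*}
Since now $1-\epsilon_t\le\epsilon_t\sqrt n/(\alpha k)$ for $t\le n$, \eqref{eq:split} and \eqref{eq:budget} yield $R_\bbU(n)=O(k\sqrt n\log n)$.

\section{Conclusion}\label{sec:conclusion}

We have obtained the finite- and infinite-arm regret bounds of Kang and Tay from the single identity \eqref{eq:identity}, by taking its exponential moment in the first case and its mean in the second. To control the estimation error, the proofs use only that each basis arm is played with conditional probability at least $\epsilon_t/k$. The same error bounds therefore hold for any other strategy with this property. It would be interesting to know whether an equally short argument removes the logarithmic factor for smooth arm sets.

\begin{thebibliography}{11}

\bibitem{dani}
V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear optimization under bandit feedback,'' in \emph{Proc. Conf. Learning Theory}, 2008, pp. 355--366.

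\bibitem{rusmevichientong}
P.~Rusmevichientong and J.~N. Tsitsiklis, ``Linearly parameterized bandits,'' \emph{Math. Oper. Res.}, vol.~35, no.~2, pp. 395--411, 2010.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011, pp. 2312--2320.

\bibitem{kang}
Q.~Kang and W.~P. Tay, ``Learning orthogonal projections in linear bandits,'' arXiv:1906.10981, 2019.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Mach. Learn.}, vol.~47, pp. 235--256, 2002.

\bibitem{kirschner}
J.~Kirschner, T.~Lattimore, and A.~Krause, ``Information directed sampling for linear partial monitoring,'' in \emph{Proc. Conf. Learning Theory}, 2020, arXiv:2002.11182.

\bibitem{parulekar}
A.~Parulekar, S.~Basu, A.~Gopalan, K.~Shanmugam, and S.~Shakkottai, ``Stochastic linear bandits with protected subspace,'' arXiv:2011.01016, 2020.

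\bibitem{laiwei}
T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, no.~1, pp. 154--166, 1982.

\bibitem{chen}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy, ``Self-normalized martingales and uniform regret bounds for linear regression,'' arXiv:2605.01628, 2026.

\bibitem{foster}
D.~J. Foster and A.~Rakhlin, ``Foundations of reinforcement learning and interactive decision making,'' arXiv:2312.16730, 2023.

\bibitem{wainwright}
M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
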